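\documentclass[a4paper,english,envcountsect,envcountsame]{svjour3}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage{babel}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\makeatletter
\def\makeheadbox{\relax}
\makeatother
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\done}{\hspace*{\fill}\qed}

\begin{document}
\title{Exact Optimization over Ordered Fields: A Classification of the Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Optimization over Ordered Fields}
\institute{}
\maketitle

\begin{abstract}
Linear and quadratic programs have optimal solutions in the ordered field generated by their data. We determine all real-analytic objective functions that have this property on arbitrary polytopes. Apart from piecewise quasiconcave functions, which are minimized at vertices of a subdivision, there are exactly two families, subject to a flatness condition on hypersurfaces of local minima. The first consists of the functions that have the level sets of a quadratic after a projective change of variables. The second consists of functions of two linear-fractional criteria whose level curves are Legendre transforms of the solutions of a rational differential equation. In particular, a convex analytic function on $\RR^n$, $n\ge3$, with a unique minimizer has the property only if it is an increasing function of a positive definite quadratic. Rational instances alone force the same list: a semialgebraic objective with rational minimizers on rational segments belongs to it piecewise, and so does an objective built from exponentials and logarithms whose minimizers are rational of subexponential size. Finally, we list all rational polynomials for which the Frank--Wolfe theorem holds over every linearly ordered field.
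\end{abstract}

\section{Introduction}

A finite algorithm that uses only arithmetic and comparisons cannot leave the field generated by its input and its constants. Linear programming (LP) and quadratic programming (QP) admit such algorithms, and their optimal solutions lie in that field. A quadratic function bounded from below on a real polyhedron attains its minimum~\cite{FW,Eaves}, and for rational data there is a rational minimizer of polynomial size~\cite{Vavasis}. Plutenko~\cite{Plutenko} recently proved attainment over every linearly ordered field (LOF). He also proposed that QP marks the algebraic boundary of exact optimization, pointing to the cubic $x^3-6x$, whose minimizer on $[0,3]$ is $\sqrt2$.

This example shows that cubics fail as a class. It does not tell us which objectives succeed, and several non-quadratic ones do. The substitution of Charnes and Cooper~\cite{CC} turns a linear-fractional program into an LP. The same substitution turns a quadratic divided by the square of an affine function, one of Davidon's conic functions~\cite{Davidon}, into a quadratic. Vazirani~\cite{Vazirani} introduced the term \emph{rational convex program} for a nonlinear convex program that always has a rational solution of polynomial size. His main examples have logarithmic objectives. Most of them rely on special constraints, but Eisenberg--Gale markets with two agents are always rational~\cite{CDV}. Negative results have concerned particular problems~\cite{CT} or polynomials with generic coefficients~\cite{NR}. We know of no earlier result that determines which objectives keep their minimizers in the field.

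\medskip
\noindent\textbf{Our Contribution.} Call an objective \emph{exact} if, on every polytope, it has a minimizer in the field generated by the polytope and a fixed countable set of constants. First, we classify the exact real-analytic objectives in every dimension, with no convexity assumption (Theorem~\ref{thm:main}). Exactness can be tested on segments. If an exact objective is not piecewise quasiconcave, then either it has the level sets of a conic function or it depends on only two linear-fractional criteria. In the second case there is an infinite family of exact objectives, indexed by a rational function of two variables, and the two-agent logarithmic objective is one of its members. With three or more criteria, only QP and its projective images remain.

Second, we show that the field $\QQ$ alone enforces this classification. It applies, piece by piece, to every function defined by arithmetic, exponentials and logarithms that has rational minimizers of polynomial, or even subexponential, size (Corollary~\ref{cor:formulas}). This describes the possible objectives of rational convex programs that allow arbitrary linear constraints.

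Third, we list all rational polynomials, of any degree, for which the attainment theorem of~\cite{Plutenko} holds over every LOF (Theorem~\ref{thm:poly}).

The proofs have an arithmetic step and a geometric step. The arithmetic step shows that the step length of exact line search is a rational function. It uses Hilbert's irreducibility theorem and the determinant method of Bombieri and Pila~\cite{BP}. Combining that method with Khovanskii's bounds is a standard idea in work on Wilkie's conjecture; see~\cite{BNZ}.

The geometric step concerns families of hypersurfaces of which a general line touches exactly one. When the tangent hyperplane is a rational function of the point, these are the foliations of degree one classified by Jouanolou~\cite{Jouanolou}. In our setting it may be a multivalued algebraic function, so the objects are webs of degree one~\cite{PP}. In the plane, their description by the Legendre transform is known~\cite{MP}; for projective webs in higher dimension see also~\cite{FF}. We prove the local statement that we need directly, and claim no priority for its interpretation as a statement about webs.

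\section{Preliminaries}

Throughout, $n\ge2$ and $U\subseteq\RR^n$ is a non-empty open convex set. Unless stated otherwise, $f:U\to\RR$ is real-analytic and non-constant. We write $df_x$ and $d^2f_x$ for its first two derivatives at $x$.

\subsection{Exact Objectives}

For a subfield $\FF\subseteq\RR$, an \emph{$\FF$-polytope} is the convex hull in $\RR^n$ of finitely many points of $\FF^n$. Equivalently, it is a non-empty bounded set defined by finitely many weak linear inequalities over $\FF$. An \emph{$\FF$-segment} is the convex hull of two points of $\FF^n$.

\begin{definition}[Exactness]
A continuous function $f:U\to\RR$ is \emph{exact} if there is a countable subfield $K\subseteq\RR$ such that, for every field $K\subseteq\FF\subseteq\RR$ and every $\FF$-polytope $P\subseteq U$, some minimizer of $f$ on $P$ lies in $\FF^n$. It is \emph{exact on segments} if this holds for $\FF$-segments.
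\end{definition}

Since $P\cap\FF^n$ is dense in $P$, this says that $f$ attains its minimum on $P\cap\FF^n$. The field $K$ accommodates the constants in the definition of $f$. If a Blum--Shub--Smale machine~\cite{BSS} minimizes $f$ over all polytopes in $U$, then $f$ is exact.

\subsection{Tangential Minima and Valleys}

A general line can contain a local minimizer of $f$ in two ways.

\begin{definition}[Tangential Minima and Valleys]
A pair $(x,v)\in U\times\RR^n$ is a \emph{tangential minimum} if
\[
df_x\ne0,\qquad df_x(v)=0,\qquad d^2f_x(v,v)>0.
\]
A point $x$ is a \emph{valley point} if $f=f(x)+h^{2k}$ near $x$, where $k\ge1$ and $h$ is analytic with $dh_x\neq0$. The function $f$ has \emph{flat valleys} if, at every valley point, $\{h=0\}$ locally coincides with a hyperplane. These are the \emph{valley hyperplanes}.
\end{definition}

We use the fact that the zero set of a non-zero analytic function on a connected manifold is a locally finite union of connected analytic submanifolds of lower dimension, called strata~\cite{BM}.

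\begin{lemma}[General Lines]\label{lem:generic}
For almost every line $L$, each local minimizer of $f$ on $L\cap U$ is a valley point or forms a tangential minimum with the direction of $L$.
\end{lemma}

\begin{proof}
The triples $(x,v,t)$ with $df_x\ne0$, $v\ne0$ and $df_x(v)=0$ form a manifold of dimension $2n$. Map it to $\RR^{2n}$ by $(x,v,t)\mapsto(x+tv,v)$. If $d^2f_x(v,v)=0$, then $(v,0,-1)$ is a tangent vector in the kernel of the differential. By Sard's theorem, almost no line carries such a degenerate tangency. This settles the minimizers with $df_x\ne0$.

Stratify the set $\{df=0\}$. Each stratum of dimension $n-1$ is covered by countably many connected pieces $\{h=0\}$ near which $f=c+gh^k$, where $dh\ne0$ and $g$ does not vanish identically on the piece. Almost every line misses the strata of smaller dimension, and meets these pieces only transversally and only where $g\ne0$. A local minimum at such a crossing forces $k$ to be even and $g>0$, so the crossing is a valley point. \done
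\end{proof}

A function is \emph{quasiconcave} on a convex set if its minimum on every segment in that set is attained at an endpoint. A \emph{cell} of a hyperplane arrangement is the closure in $U$ of a component of its complement.

\begin{lemma}[Piecewise Quasiconcave Objectives]\label{lem:cells}
Suppose $f$ has flat valleys. Then the valley hyperplanes form a locally finite arrangement in $U$, and $f$ is constant on each of them. If moreover $f$ has no tangential minimum, then $f$ is quasiconcave on every cell.
\end{lemma}

\begin{proof}
By analyticity, $df=0$ on $H\cap U$ for each valley hyperplane $H$. Suppose distinct valley hyperplanes $H_j$ converge to a hyperplane $H$ that meets $U$. Choose a line that crosses $H$ inside $U$, misses every $H_i\cap H_j$ with $i\ne j$, and on which $f$ is not constant. The critical points of $f$ on this line accumulate in $U$, a contradiction. This proves local finiteness.

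If quasiconcavity fails on a cell, then by continuity some segment in the interior of the cell contains a point where $f$ is smaller than at both endpoints. This persists when the segment is perturbed. The interior of the cell has no valley point, so Lemma~\ref{lem:generic} gives a tangential minimum. \done
\end{proof}

\subsection{Conic and Planar Objectives}

For a polynomial $q$ of degree at most two, let $Q$ be the quadratic form in $n+1$ variables with $Q(1,x)=q(x)$. We write $Q(X,Y)$ for its symmetric bilinear form and call $\rank Q$ the \emph{rank} of $q$. Affine functions are likewise identified with linear forms in $n+1$ variables.

\begin{definition}[Conic Type]
The function $f$ is of \emph{conic type} if there are a quadratic $q$ of rank at least $4$ and an affine function $\ell\not\equiv0$ such that
\begin{equation}\label{eq:conic}
df\wedge(\ell\,dq-2q\,d\ell)=0\quad\text{on }U.
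\end{equation}
\end{definition}

Thus, near a general point, $f$ is a function of $q/\ell^2$. A constant $\ell$ is allowed.

\begin{definition}[Planar Type]
The function $f$ is of \emph{planar type} if $f=\varphi\circ\pi$, where $\pi=(\ell_1/\ell_0,\ell_2/\ell_0)$ for linearly independent affine functions $\ell_0,\ell_1,\ell_2$ with $\ell_0>0$ on $U$, and $\varphi(u,w)$ is analytic on $\pi(U)$ and satisfies
\begin{equation}\label{eq:planar}
u=R(s,\,w-su),\qquad s=-\varphi_u/\varphi_w,
\end{equation}
on some non-empty open set, for a real rational function $R$.
\end{definition}

Equation~\eqref{eq:planar} says that the line $w=su+\beta$ touches a level curve of $\varphi$ at the point with $u=R(s,\beta)$.

\subsection{Results Used Without Proof}

A set or function is \emph{definable} if it is given by a first-order formula over $(\RR,+,\cdot,<,\exp)$ with real parameters. This includes semialgebraic functions, logarithms and real powers, and is preserved by composition, case distinctions and partial minimization. We use the following theorems.

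\begin{enumerate}
\item[(T1)] Over any LOF, a quadratic function bounded from below on a non-empty polyhedron attains its minimum there~\cite{Plutenko}.
\item[(T2)] If $p\in\QQ[z_1,\dots,z_N,T]$ is irreducible and has degree $d\ge1$ in $T$, then the points $z\in\QQ^N$ for which $p(z,T)$ is irreducible of degree $d$ are dense in $\RR^N$ (Hilbert's irreducibility theorem; see~\cite[Ch.~9]{Lang}).
\item[(T3)] Every definable set is a coordinate projection of the real zero set of a polynomial in $y_1,\dots,y_k,e^{y_1},\dots,e^{y_k}$~\cite{Wilkie}. For fixed $k$, the number of connected components of such a zero set is bounded by a polynomial in the degree~\cite{Khovanskii}.
\item[(T4)] A definable function on an open subset of $\RR^n$ is analytic outside a closed definable set of dimension less than $n$~\cite{DM}.
\end{enumerate}

\section{Rationality of Exact Line Search}

We first give three conditions under which a function whose values stay in the field of its arguments is given by a rational formula. The \emph{size} of a rational object is its binary encoding length.

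\begin{lemma}[From Rational Values to Rational Functions]\label{lem:rational}
Let $\tau$ be analytic on an open ball $\Omega\subseteq\RR^N$. Each of the following conditions implies that $\tau$ is a rational function.
\begin{enumerate}
\item There is a countable field $K\subseteq\RR$ with $\tau(z)\in K(z_1,\dots,z_N)$ for every $z\in\Omega$.
\item The function $\tau$ satisfies a non-zero real polynomial equation $p(z,\tau(z))=0$, and its values at rational points are rational.
\item The function $\tau$ is definable, and its values at rational points of size $m$ are rational of size $2^{o(m)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case 1.} The countably many closed sets $\{C\tau=A\}$, where $A$ and $C\ne0$ are polynomials over $K$, cover $\Omega$. By Baire's theorem one of them has an interior point. By analyticity it is all of $\Omega$.

\textbf{Case 2.} The real polynomials vanishing on the graph of $\tau$ form a non-zero prime ideal that contains no non-zero polynomial in $z$ alone. It is therefore generated by one irreducible polynomial $p$. Rational points are dense in the graph, so the coefficients of $p$ are determined up to scale by rational linear equations. Hence we may take $p\in\QQ[z,T]$. Since $p(z,T)$ has a rational root for every rational $z\in\Omega$, (T2) gives $\deg_Tp=1$.

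\textbf{Case 3.} We reduce to Case 2. After a rational affine change of variables, $[0,1]^N\subseteq\Omega$ and $\tau$ is holomorphic near the closed polydisc of radius $2$ about the origin. Let $M$ be a large integer and $\Gamma=\{0,1/M,\dots,1\}^N$. The values of $\tau$ on $\Gamma$ have denominators at most $e^h$, for some $h$ with $\log M\le h=M^{o(1)}$. Below, $c_1,c_2,\dots$ are positive constants independent of $M$.

For a large integer $d$, list the $D=d^{N+1}$ functions $z^\alpha\tau(z)^j$ with $0\le\alpha_1,\dots,\alpha_N,j<d$ as $g_1,\dots,g_D$. Given $z^1,\dots,z^D\in\Gamma$, put
\[
\Theta(\zeta)=\det\bigl(g_i(\zeta z^k)\bigr)_{i,k}.
\]
For $|\zeta|\le2$ we have $|\Theta(\zeta)|\le D!\,e^{c_1dD}\le e^{c_2dD}$. Expand each $g_i$ in its Taylor series and use multilinearity in the rows. A term in which two rows use the same monomial vanishes. The degrees of $D$ distinct monomials in $N$ variables add up to at least $c_3D^{1+1/N}$, so $\Theta$ vanishes to at least this order at $0$. The Schwarz lemma gives
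\[
|\Theta(1)|\le\exp\bigl(dD(c_2-c_4d^{1/N})\bigr).
\]
On the other hand, $\Theta(1)$ is rational with denominator at most $(M^Ne^h)^{dD}\le e^{(N+1)hdD}$. For $d=\lceil c_5h^N\rceil$ with $c_5$ large, it follows that $\Theta(1)=0$ for every choice of points. The $g_i$ are thus linearly dependent on $\Gamma$. In other words, a non-zero polynomial $p$ of degree $M^{o(1)}$ satisfies $p(z,\tau(z))=0$ on $\Gamma$.

By (T3), the zero set of $p(z,\tau(z))$ on any line has $M^{o(1)}$ components, uniformly in the line. Take $M$ so large that this number is at most $M$. If an axis-parallel segment in $[0,1]^N$ contains $M+1$ zeros, then it contains an interval of zeros, and hence consists of zeros. Applying this to the coordinates one after another, we obtain $p(z,\tau(z))=0$ on $[0,1]^N$, and therefore on $\Omega$. \done
\end{proof}

Suppose that $(x_0,v_0)$ is a tangential minimum, or that $x_0$ is a valley point and $dh_{x_0}(v_0)\ne0$. The implicit function theorem solves the equation
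\begin{equation}\label{eq:tau}
df_{x+\tau v}(v)=0,\qquad\text{respectively}\qquad h(x+\tau v)=0,
\end{equation}
for an analytic function $\tau(x,v)$ with $\tau(x_0,v_0)=0$. For a small rational $\delta>0$ and all $(x,v)$ in a ball about $(x_0,v_0)$, the point $x+\tau(x,v)v$ is the unique minimizer of $f$ on $[x-\delta v,x+\delta v]$. We call $\tau$ a \emph{step function}. It satisfies
\begin{equation}\label{eq:shift}
\tau(x+tv,v)=\tau(x,v)-t .
\end{equation}
We say that $f$ has \emph{rational line search} if all its step functions are rational functions.

\begin{proposition}[Rational Line Search]\label{prop:search}
Each of the following hypotheses implies that $f$ has rational line search.
\begin{enumerate}
\item[(H1)] The function $f$ is exact on segments.
\item[(H2)] It is the restriction of a semialgebraic function, and it has a rational minimizer on every $\QQ$-segment in $U$.
\item[(H3)] It is the restriction of a definable function, and it has a rational minimizer of size $2^{o(m)}$ on every $\QQ$-segment in $U$ of size $m$.
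\end{enumerate}
Rational line search implies flat valleys. Under (H2) or (H3), the valley hyperplanes are defined over $\QQ$.
\end{proposition}

\begin{proof}
Apply the hypothesis to the segments $[x-\delta v,x+\delta v]$. Their minimizers are unique, so $\tau$ satisfies the corresponding condition of Lemma~\ref{lem:rational}.

Now let $\tau=A/C$ be a step function at a valley point. Then $A\ne0$, and $A(x,v)=0$ near $(x_0,v_0)$ whenever $h(x)=0$. Fixing a general $v$, we see that $\{h=0\}$ lies, near $x_0$, in the zero set of a non-zero real polynomial, and hence of an irreducible one $p$. The substitution $x\mapsto x+tv$ is an automorphism of $\RR[x,v,t]$, so $p(x+tv)$ is irreducible. Its degree in $t$ is $\deg p$, and it has the root $\tau\in\RR(x,v)$. By Gauss's lemma, $\deg p=1$. Under (H2) or (H3), the rational points $x+\tau(x,v)v$ are dense in an open piece of this hyperplane, which is therefore rational. \done
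\end{proof}

\section{Classification of Exact Objectives}

\subsection{The Classification Theorem}

\begin{theorem}[Classification of Exact Objectives]\label{thm:main}
Let $f$ be a non-constant real-analytic function on an open convex set $U\subseteq\RR^n$. The following are equivalent.
\begin{enumerate}
\item The function $f$ is exact.
\item It is exact on segments.
\item It has rational line search.
\item It has flat valleys, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $f$ has no tangential minimum, and is thus quasiconcave on every cell of its valley arrangement;
\item[(b)] $f$ is of conic type;
\item[(c)] $f$ is of planar type.
\end{enumerate}
\end{enumerate}
\end{theorem}

The main work is to derive (b) or (c) from a single rational step function. We show that a line with higher-order contact with a level set must lie in it, since otherwise a nearby line would have two points of tangency. Level sets curved in at least two directions are then quadrics, and comparing two of them gives the conic type. Level sets curved in only one direction give the planar type.

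\subsection{Supporting Lemmas}\label{sec:lemmas}

In this subsection we assume only that $f$ has one tangential minimum $(x_0,v_0)$ whose step function is rational. Write $\tau=A/C$ with coprime polynomials $A,C$. Then~\eqref{eq:shift} is an identity of rational functions.

Extend $f$ holomorphically to a connected neighborhood $B\subseteq\CC^n$ of $x_0$ on which $df\ne0$, and put
\begin{align*}
I&=\{(x,v)\in B\times(\CC^n\setminus\{0\}):df_x(v)=0\},\\
I^\circ&=\{(x,v)\in I:d^2f_x(v,v)\ne0\}.
\end{align*}
The set $I$ is a connected complex manifold of dimension $2n-1$. The set $I\setminus I^\circ$ is a proper analytic subset, so $I^\circ$ is connected as well.

\begin{lemma}[Regularity at Simple Tangencies]\label{lem:regular}
At every $(x,v)\in I^\circ$ we have
\[
C(x,v)\ne0,\qquad\tau(x,v)=0,\qquad\partial_v\tau(x,v)=-\frac{df_x}{d^2f_x(v,v)}.
\]
\end{lemma}

\begin{proof}
For $p\in I^\circ$, the first equation in~\eqref{eq:tau} has a unique small holomorphic solution $\tau_p$ on a ball about $p$, and $\tau_p(p)=0$. By uniqueness, its germ at any other point $p'\in I^\circ$ of this ball is that of $\tau_{p'}$. Hence the set of $p$ with $C\tau_p=A$ is open and closed in $I^\circ$. It contains $(x_0,v_0)$, so it is all of $I^\circ$.

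If an irreducible factor of $C$ vanished at $p$, then $A=C\tau_p$ would vanish on an open piece of its zero set and would be divisible by it. This contradicts coprimality. Thus $C(p)\ne0$ and $\tau=\tau_p$ near $p$. The last formula follows by implicit differentiation. \done
\end{proof}

\begin{lemma}[Lines of Higher Contact]\label{lem:lines}
If $(x,v)\in I\setminus I^\circ$, then $f(x+tv)$ is constant for small $t\in\CC$.
\end{lemma}

\begin{proof}
Otherwise $t\mapsto df_{x+tv}(v)$ has an isolated zero of multiplicity at least two at $0$. For $(x',v')$ near $(x,v)$, the function $t\mapsto df_{x'+tv'}(v')$ then has at least two small zeros, counted with multiplicity. A multiple zero occurs only if $(x',v')=(y-tv',v')$ for some $(y,v')\in I\setminus I^\circ$. Such pairs form a set of measure zero in $\CC^{2n}$, because $I\setminus I^\circ$ has dimension at most $2n-2$.

We can therefore choose $(x',v')$ and $t_1\ne t_2$ such that both pairs $(x'+t_iv',v')$ lie in $I^\circ$. By Lemma~\ref{lem:regular}, $\tau$ is regular and equal to zero at both. By~\eqref{eq:shift}, the two values differ by $t_2-t_1$, a contradiction. \done
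\end{proof}

Let $\II_x$ be the restriction of $d^2f_x$ to $\ker df_x$, and let $r\ge1$ be its largest rank on $B$. The points of smaller rank form a proper analytic subset, which contains no open set of real points. Moving $(x_0,v_0)$ to a nearby tangential minimum and shrinking $B$, we may assume that the rank is $r$ throughout $B$. We may also take $B$ to be a polydisc in local coordinates that are real on real points and include $f$. Then the level sets $M_c=\{x\in B:f(x)=c\}$ are connected, and those with real $c$ contain real points. Only such non-empty levels with real $c$ are used below.

\begin{lemma}[Level Sets Are Quadrics]\label{lem:quadric}
If $r\ge2$, then each $M_c$ lies in the zero set of a real quadratic of rank $r+2$.
\end{lemma}

\begin{proof}
Choose real affine coordinates $(y,z)\in\CC^{n-1}\times\CC$, centered at a real point of $M_c$, in which $M_c$ is locally the graph
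\[
z=\psi(y)=\psi_2(y)+\psi_3(y)+\cdots .
\]
Here $\psi_j$ is homogeneous of degree $j$ and $\rank\psi_2=r$. Call a two-dimensional subspace $E\subseteq\CC^{n-1}$ \emph{good} if $\psi_2|_E$ is non-degenerate.

The graph over a good $E$ is a surface with two distinct null directions of $\II$ at each point near the origin. By Lemma~\ref{lem:lines}, it carries two transversal families of lines. We apply the classical argument for doubly ruled surfaces. Take three lines of the first family near the origin. Some non-zero polynomial of degree at most two on $E\times\CC$ vanishes on them, as this imposes nine linear conditions on ten coefficients. Every nearby line of the second family meets these lines in three distinct points, so the polynomial vanishes on the whole surface.

Substituting $z=\psi(y)$ and comparing terms of degree at most two, we see that this polynomial has the form $\kappa(z-\psi_2(y))-z\,a_E(y)-b_Ez^2$, with $a_E$ linear. If $\kappa=0$, then $a_E+b_E\psi=0$ on $E$, which forces $a_E=0$ and $b_E=0$. Hence we may take $\kappa=1$, and
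\begin{equation}\label{eq:graph}
\psi=\psi_2+a_E\psi+b_E\psi^2\quad\text{on }E.
\end{equation}
In particular, $\psi_3=a_E\psi_2$ and $\psi_4=a_E\psi_3+b_E\psi_2^2$ on $E$.

Every zero of $\psi_2$ outside $\ker\psi_2$ lies in a good subspace, so $\psi_3$ vanishes on the cone $\{\psi_2=0\}$. Since $r\ge2$, the polynomial $\psi_2$ is square-free. Thus $\psi_3=a\psi_2$ for a real linear form $a$, and $a_E=a|_E$. The rational function $(\psi_4-a\psi_3)/\psi_2^2$ is constant on every good subspace. A general pair of vectors spans a good subspace, so this function is a real constant $b$. Consequently~\eqref{eq:graph} holds with $a$ and $b$ on all good subspaces, and hence identically. By connectedness, $M_c$ lies in the quadric $z(1-a(y)-bz)=\psi_2(y)$, which has rank $r+2$. \done
\end{proof}

\begin{lemma}[Curvature in Several Directions]\label{lem:pencil}
If $r\ge2$, then $f$ is of conic type.
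\end{lemma}

\begin{proof}
Let $Q_c$ be the form of rank $r+2\ge4$ given by Lemma~\ref{lem:quadric}. Its zero set is irreducible, and $M_c$ is Zariski dense in the corresponding quadric. We first prove that any two of these forms, $Q=Q_c$ and $Q'=Q_{c'}$, satisfy
\begin{equation}\label{eq:rankone}
\rank(Q'-\lambda Q)\le1\quad\text{for some }\lambda\in\CC.
\end{equation}
We may assume that they are not proportional. Write $X=(1,x)$, $V=(0,v)$ and
\[
\Delta(X,Y)=Q'(X,Y)^2-Q'(X)Q'(Y).
\]
The form $\Delta(X,\cdot)$ has $X$ in its kernel and equals $-Q'(X)Q'$ on the $Q'$-orthogonal complement of $X$. Hence, if $Q'(X)\ne0$, then
\begin{equation}\label{eq:drop}
\rank\Delta(X,\cdot)|_T=\rank Q'|_T-1\quad\text{for every subspace }T\ni X.
\end{equation}

\textbf{Step 1: If $(x,v)\in I^\circ$ and $\Delta(X,V)=0$, then $Q'(X)=0$.}
The polynomial $\Delta(X,V)$ in $(x,v)$ is irreducible. Indeed, for general $x$ it is a quadratic form in $v$ of rank $r+1\ge3$, so it is not a product of two forms linear in $v$. It vanishes identically in $v$ only when $X\in\ker Q'$, so it has no non-constant factor depending on $x$ alone.

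Consider the pairs $(y+tw,w)$, where $(y,w)$ ranges over a small open subset of $\{(y,w)\in I^\circ:y\in M_{c'}\}$ and $t$ is small. They lie in $\{\Delta=0\}$, and $\tau=-t$ at them. This parametrization is therefore injective. It has $2n-1$ parameters, so its image is Zariski dense in $\{\Delta=0\}$. The polynomial $C^2Q'(X+\tau V)$ vanishes on this image, and hence on all of $\{\Delta=0\}$. On $I^\circ$ we have $C\ne0$ and $\tau=0$, which proves the claim.

\textbf{Step 2: Proof of~\eqref{eq:rankone}.}
For $x\in M_c$, let $T_X=\{Y:Q(X,Y)=0\}$. For general $x\in M_c$ we have
\[
Q'(X)\ne0,\qquad X\notin\ker Q,\qquad\rank Q'|_{T_X}\ge r+1.
\]
To see the last inequality, note that the rank of $Q'$ drops by two only on its tangent hyperplanes. These form the dual quadric, which is irreducible of dimension $r$ and determines $Q'$ up to scale. The dual quadric of $Q$ has the same dimension and is different, so its general member is not tangent to $Q'$.

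For such $x$, the space $T_X$ is spanned by $X$ and the vectors $V$ with $df_x(v)=0$. On these vectors, $Q(V)$ is a non-zero multiple of $\II_x(v,v)$. By Step 1, every zero of $\Delta(X,\cdot)$ on $T_X$ is a zero of $Q$. By~\eqref{eq:drop}, the form $\Delta(X,\cdot)|_{T_X}$ has rank at least two and is thus square-free. It is therefore proportional to the non-zero form $Q|_{T_X}$. This means that, for some $\lambda=\lambda(x)$,
\[
(Q'-\lambda Q)(Y)=Q'(X,Y)^2/Q'(X)\qquad(Y\in T_X).
\]
So $Q'-\lambda Q$ has rank at most one on the hyperplane $T_X$, and rank at most three on $\CC^{n+1}$.

Since $\rank Q\ge4$, only finitely many $\lambda$ have the last property. One value therefore occurs for a Zariski dense set of points $x$ of the quadric. Put $S=Q'-\lambda Q$ for this value. If $\rank S\ge2$, then $\ker S\subseteq T_X$ for all these $x$, since otherwise restriction to $T_X$ would preserve the rank of $S$. The vectors $X$ span $\CC^{n+1}$, so $\ker S\subseteq\ker Q$. This contradicts $\rank S\le3<\rank Q$, and~\eqref{eq:rankone} follows.

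\textbf{Step 3: The pencil.}
The number $\lambda$ in~\eqref{eq:rankone} is non-zero. It is also unique, since two values would give $\rank Q\le2$, and hence it is real. Fix $Q=Q_{c_0}$ and rescale each $Q_c$ so that $Q_c=Q+S_c$, with $S_c$ real of rank at most one. Applying~\eqref{eq:rankone} to $Q_c$ and $Q_{c'}$, we find that $(1-\lambda)Q+S_{c'}-\lambda S_c$ has rank at most one for some $\lambda$. Then $(1-\lambda)Q$ has rank at most three, so $\lambda=1$. Thus $S_{c'}-S_c$ has rank at most one, and $S_c,S_{c'}$ are linearly dependent.

All the $S_c$ are therefore multiples of $\ell^2$ for one real linear form $\ell\ne0$. The function $q/\ell^2$ is then constant on each $M_c\setminus\{\ell=0\}$. This gives~\eqref{eq:conic} near $x_0$, and on all of $U$ by analyticity. \done
\end{proof}

\begin{lemma}[Curvature in One Direction]\label{lem:planar}
If $r=1$, then $f$ is of planar type.
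\end{lemma}

\begin{proof}
Let $\mathcal A$ be the $(n+1)$-dimensional space of complex affine functions. Define $h_x\in\mathcal A$ by $h_x(y)=df_x(y-x)$, so that $\gamma(x)=[h_x]\in\mathbb P(\mathcal A)$ is the tangent hyperplane of the level set at $x$. The derivative of $h_x$ in a direction $a$ is the function $y\mapsto d^2f_x(a,y-x)-df_x(a)$. This is a multiple of $h_x$ exactly when $a\in\ker\II_x$, a space of dimension $n-2$. Hence $\gamma$ has constant rank two. After shrinking $B$, its image $\Sigma$ is a connected complex surface.

\textbf{Step 1: A general line lies in at most one hyperplane of $\Sigma$.}
Consider the rational covector $\eta=\partial_v\tau-\tau\,\partial_x\tau$. Differentiating~\eqref{eq:shift} in $x$ and in $v$ gives $\eta(x+tv,v)=\eta(x,v)$. By Lemma~\ref{lem:regular}, $\eta(x,v)$ is a non-zero multiple of $df_x$ on $I^\circ$. The covector $C^3\eta$ has polynomial entries.

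The set
\[
J=\{([h],x,v)\in\Sigma\times\CC^n\times\CC^n:h(x)=0,\ dh(v)=0\}
\]
is a connected complex manifold of dimension $2n$. The map $(y,v,t)\mapsto(\gamma(y),y+tv,v)$ sends a small neighborhood of $(x_0,v_0,0)$ in $I^\circ\times\CC$ into $J$. It is injective because $\tau(y+tv,v)=-t$. The dimensions agree, so its image is open. On this image $C^3\eta\wedge dh=0$, and by the identity theorem the same holds on all of $J$. Thus, whenever $C^3\eta\ne0$ at $(x,v)$, a hyperplane of $\Sigma$ containing the line $x+\CC v$ must be the hyperplane through $x$ with normal $C^3\eta$.

\textbf{Step 2: The surface $\Sigma$ lies in a projective plane.}
Suppose not. Then $n\ge3$, and $\Sigma$ lies in none of its projective tangent planes. We can therefore choose $H,H'\in\Sigma$ such that neither lies in the tangent plane at the other. The quotient $\mathcal A/\langle H,H'\rangle$ has dimension $n-1$, and the two tangent planes give two-dimensional subspaces of it. Choose a common complement of these subspaces, and let $\Pi\subseteq\mathcal A$ be its preimage.

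The space $\Pi$ has codimension two, and $\mathbb P(\Pi)$ meets $\Sigma$ transversally at both $H$ and $H'$. Every nearby subspace of codimension two thus meets $\Sigma$ in at least two points. A general such subspace consists of the affine functions vanishing on a general line. This contradicts Step 1.

\textbf{Step 3: Reduction to two criteria.}
The functions $h_x$ span a three-dimensional space. By the identity theorem, this space is already spanned by the $h_x$ with $x$ real, and it contains $h_x$ for every $x\in U$. Let $\ell_0,\ell_1,\ell_2$ be a real basis. Define
\begin{equation}\label{eq:hat}
\widehat U=\{\lambda(1,x):\lambda>0,\ x\in U\},\qquad\hat f(\lambda(1,x))=f(x).
\end{equation}
The differential of $\hat f$ at $(1,x)$ is the linear form $h_x$. Hence $\hat f$ is constant on the fibers of $(\ell_0,\ell_1,\ell_2):\widehat U\to\RR^3$, which are convex. So $\hat f=\Phi(\ell_0,\ell_1,\ell_2)$, where $\Phi$ is analytic and positively homogeneous of degree zero on an open convex cone. As $\Phi$ is not constant, this cone omits the origin, and thus lies in an open half-space. After a change of basis, $\ell_0>0$ on $U$. Then $f=\varphi\circ\pi$ with $\varphi=\Phi(1,\cdot,\cdot)$.

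Choose a real vector $a$ with $df_{x_0}(a)\ne0$. We have $d\pi_{x_0}(v_0)\ne0$, since otherwise the linear-fractional map $\pi$, and with it $f$, would be constant along $x_0+\RR v_0$. The vectors $d\pi_{x_0}(v_0)$ and $d\pi_{x_0}(a)$ are independent, because $d\varphi$ annihilates only the first. Thus $\pi$ restricts to a projective transformation on the plane $x_0+\RR v_0+\RR a$. Since $C(x_0,v_0)\ne0$, the step function restricts to a rational function on the lines of this plane. The point near $\pi(x_0)$ at which a line touches a level curve of $\varphi$ is therefore a rational function of the line. Interchanging $\ell_1$ and $\ell_2$ if necessary, we have $\varphi_w\ne0$ at $\pi(x_0)$, and we obtain~\eqref{eq:planar}. \done
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Necessity ($1\Rightarrow2\Rightarrow3\Rightarrow4$):} The first implication is immediate, and the second is Proposition~\ref{prop:search}. The same proposition gives flat valleys. If there is a tangential minimum, then Lemmas~\ref{lem:pencil} and~\ref{lem:planar} give (b) or (c).

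\textbf{Sufficiency ($4\Rightarrow1$):} Let $K$ contain the coefficients of an equation of each valley hyperplane. By Lemma~\ref{lem:cells} there are countably many. In each case below we adjoin countably many further constants that depend only on $f$.

Let $\FF\supseteq K$, and let $P\subseteq U$ be an $\FF$-polytope. The valley hyperplanes cut $P$ into finitely many $\FF$-polytopes. Among all their faces, choose a face $G$ of least dimension that contains a minimizer $x^*$ of $f$ on $P$. If $G$ is a vertex, we are done. Otherwise the relative boundary of $G$ contains no minimizer, so $f$ is not constant on $G$. The relative interior of $G$ then meets no valley hyperplane, since such a hyperplane would contain $G$.

\textbf{Case (a).} The function $f$ is quasiconcave on $G$, so a vertex of $G$ is a minimizer.

\textbf{Case (b).} Adjoin the coefficients of $q$ and $\ell$ to $K$. With the notation~\eqref{eq:hat}, put
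\[
\omega_X=\ell(X)\,Q(X,\cdot)-Q(X)\,\ell .
\]
Both $\omega_X$ and $d\hat f_X$ annihilate $X$, so~\eqref{eq:conic} gives $d\hat f\wedge\omega=0$. We claim that
\begin{equation}\label{eq:multiple}
d\hat f_X\in\RR\,\omega_X\quad\text{for every }X\in\widehat U.
\end{equation}
If $d\hat f_X\ne0$, then $\omega=g\,d\hat f$ near $X$ with $g$ analytic. If $g(X)=0$, then $\omega$ vanishes on a germ of a complex hypersurface. But the complex zeros $Y$ of $\omega$ satisfy $\ell(Y)=Q(Y)=0$ or $Q(Y,\cdot)\in\CC\ell$. Both sets have codimension at least two, because $\rank Q\ge4$. So $g(X)\ne0$, which proves~\eqref{eq:multiple}.

Let $W$ be the linear span of $\{1\}\times G$. The form $\ell$ does not vanish on all of $W$, since otherwise~\eqref{eq:multiple} would make $f$ constant on $G$. The subspace
\[
W_1=\{X\in W:Q(X,Y)=0\text{ for all }Y\in W\cap\ker\ell\}
\]
is defined over $\FF$. For $X\in W_1$ we have $Q(X,\cdot)=\lambda\ell$ on $W$ for some $\lambda$, and hence $\omega_X|_W=0$. By~\eqref{eq:multiple}, $f$ is constant on the convex set $\{x\in G:(1,x)\in W_1\}$. If this set contains $x^*$, then it is an $\FF$-polytope of minimizers, and we are done. It remains to exclude the possibility that $X^*=(1,x^*)\notin W_1$.

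\textbf{Subcase (b.1): $\ell(x^*)\ne0$ or $q(x^*)\ne0$.} If $\ell(x^*)\ne0$, then $\omega_{X^*}$ is non-zero on $W\cap\ker\ell$, and we put $\rho=q/\ell^2$. Otherwise $\omega_{X^*}=-q(x^*)\ell$ is non-zero on $W$, and we put $\rho=\ell/\sqrt{|q|}$. In both cases $\rho$ is analytic near $x^*$, and $d\rho$ is a non-vanishing multiple of $\ell\,dq-2q\,d\ell$. So $f=g\circ\rho$ near $x^*$ for a non-constant analytic $g$, and $d\rho_{x^*}$ is non-zero along $G$. Since $x^*$ is relatively interior to $G$, the function $g$ has a local minimum at $\rho(x^*)$. Then $x^*$ is a valley point, a contradiction.

\textbf{Subcase (b.2): $\ell(x^*)=q(x^*)=0$.} The forms $Q(X^*,\cdot)$ and $\ell$ are independent and both annihilate $X^*$. Hence $q$ and $\ell$ extend to local coordinates $(q,\ell,z)$ at $x^*$. By~\eqref{eq:multiple}, $f$ is locally constant on $\{q=\ell=0\}$ and on every curve $\{q=c\ell^2,\ z=\text{const}\}$. These curves meet $\{q=\ell=0\}$ and cover an open set. So $f$ is constant, a contradiction.

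\textbf{Case (c).} Adjoin the coefficients of the $\ell_i$ to $K$. The map $\pi$ is a submersion and sends segments to segments. Thus $\pi(U)$ is open and convex, $\pi(P)$ is an $\FF$-polytope, and $\varphi$ has flat valleys. The fiber in $P$ over an $\FF$-point of $\pi(P)$ is an $\FF$-polytope. It therefore suffices to treat $n=2$ and $f=\varphi$, with $G$ and $x^*$ chosen as above.

Let $\mu$ send the line $w=su+\beta$ to the point $(R(s,\beta),\,sR(s,\beta)+\beta)$. This is a rational map between projective planes, given by three coprime forms. It is regular outside the finite set $Z$ of their common zeros. Clear the denominators in~\eqref{eq:planar} and continue analytically. It follows that if a non-vertical line $L$, at which $R$ is defined, carries a tangential minimum at any point $x\in U$, then $x=\mu(L)$.

Adjoin to $K$ the coefficients of $\mu$, the coordinates of the strict local minimizers of $\varphi$, and the coordinates of the strict local minimizers of $\varphi$ along the real lines in $Z$. These sets are countable.

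\textbf{Subcase (c.1): $\dim G=2$.} The minimizers in $G$ form a compact analytic subset of its interior. As in Lemma~\ref{lem:generic}, a one-dimensional stratum of this set would contain a valley point. So the set is finite, and $x^*\in K^2$.

\textbf{Subcase (c.2): $\dim G=1$.} The point $x^*$ is a strict local minimizer on the line $L$ through $G$. If $L\in Z$, then $x^*\in K^2$. Otherwise choose non-vertical lines $L_j\to L$ that satisfy Lemma~\ref{lem:generic} and at which $R$ is defined. They contain local minimizers $x_j\to x^*$. For large $j$ these lie on no valley line, so $x_j=\mu(L_j)$. Hence $x^*=\mu(L)\in\FF^2$. \done
\end{proof}

\subsection{Consequences}

The first two consequences remove the assumption of analyticity, at the price of a piecewise conclusion.

\begin{corollary}[Objectives with Rational Solutions]\label{cor:formulas}
Let $f:U\to\RR$ be any definable function. Suppose that on every $\QQ$-segment in $U$ of size $m$, the function $f$ has a rational minimizer of size $2^{o(m)}$. Then there is a closed definable set of dimension less than $n$ such that, on every open convex subset of $U$ that avoids it, $f$ is analytic and either is constant or satisfies condition 4 of Theorem~\ref{thm:main}. If $f$ is analytic, the exceptional set may be taken empty. If $f$ is semialgebraic, no bound on the size is needed.
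\end{corollary}

\begin{proof}
Combine (T4), Proposition~\ref{prop:search} and Theorem~\ref{thm:main}. \done
\end{proof}

\begin{corollary}[Twice Differentiable Objectives]\label{cor:C2}
Let $f$ be of class $C^2$ and exact on segments, with a tangential minimum $(x_0,v_0)$. Then every neighborhood of $x_0$ contains a ball on which $f=g\circ\tilde f$, where $g'>0$ and $\tilde f$ is analytic of conic or planar type.
\end{corollary}

\begin{proof}
The step function $\tau$ is now of class $C^1$. Baire's theorem still shows that it is rational, with non-vanishing denominator, on some ball arbitrarily close to $(x_0,v_0)$. By~\eqref{eq:shift}, it is then rational and analytic near a tangential minimum $(x_1,v_1)$ close to $(x_0,v_0)$. Wherever $\tau=0$, we have $\partial_v\tau=-df_x/d^2f_x(v,v)\ne0$.

Solve $\tau(x,v(x))=0$ for an analytic $v(x)$ with $v(x_1)=v_1$. The analytic one-form $\partial_v\tau(x,v(x))$ has the same kernel as $df$, so it is integrable. By the Frobenius theorem, $f=g\circ\tilde f$ near $x_1$ with $\tilde f$ analytic and $g'>0$. The function $\tilde f$ has the same step function at $(x_1,v_1)$, and Section~\ref{sec:lemmas} applies to it. \done
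\end{proof}

For convex objectives on the whole space, the list reduces to QP.

\begin{corollary}[Characterization of Convex QP]\label{cor:convex}
Let $n\ge3$, and let $f:\RR^n\to\RR$ be convex and analytic with a unique minimizer. Then $f$ is exact if and only if $f=g\circ q$, where $q$ is a quadratic with positive definite Hessian and $g$ is strictly increasing on the range of $q$.
\end{corollary}

\begin{proof}
Sufficiency follows from (T1). Conversely, let $x^*$ be the minimizer. Every level set $M$ above the minimum is the smooth, connected boundary of a convex body. At a point of $M$ farthest from $x^*$, the form $\II$ is positive definite. So (a) fails. In case (c), $\ell_0$ would be constant, and $f$ would be constant along a line, since $n\ge3$. So (b) holds. If $\ell$ were non-constant, then~\eqref{eq:multiple} would make $f$ constant on the hyperplane $\{\ell=0\}$. Hence $df\wedge dq=0$, and $q$ is constant on each $M$.

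Choose $M$ on which $q=c\ne q(x^*)$. Every line through $x^*$ meets $M$ on both sides of $x^*$. On that line, the quadratic coefficient of $q$ therefore has the sign of $c-q(x^*)$. Replacing $q$ by $-q$ if necessary, its Hessian is positive definite. Each $M$ is a compact hypersurface inside a level ellipsoid of $q$, and so equals that ellipsoid. Thus $f$ and $q$ have the same sublevel sets. \done
\end{proof}

\begin{corollary}[Characterization of Least Squares]\label{cor:loss}
Let $n\ge3$, and let $\psi$ be analytic on an open interval, with $\psi''>0$ somewhere. Then $\sum_{i=1}^n\psi(x_i)$ is exact if and only if $\psi$ is a quadratic polynomial.
\end{corollary}

\begin{proof}
Sufficiency follows from (T1). For $s$ in an interval where $\psi'\ne0$ and $\psi''>0$, the point $x=(s,\dots,s)$ and the direction $(1,-1,0,\dots,0)$ form a tangential minimum. Let $v=(1,\zeta,\zeta^2,0,\dots,0)$, where $\zeta=e^{2\pi i/3}$. Then $df_x(v)=d^2f_x(v,v)=0$. By Lemma~\ref{lem:lines}, the third derivative along $v$, which is $3\psi'''(s)$, also vanishes. Hence $\psi'''\equiv0$. \done
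\end{proof}

\section{Polynomial Objectives over Linearly Ordered Fields}

A rational polynomial can be minimized over any LOF, Archimedean or not, and over unbounded polyhedra. The next theorem determines when the conclusion of (T1) holds for it.

\begin{theorem}[Polynomials with the Attainment Property]\label{thm:poly}
For a non-constant $f\in\QQ[x_1,\dots,x_n]$, the following are equivalent.
\begin{enumerate}
\item For every LOF $\FF$, the function $f$ attains its minimum on every non-empty polyhedron $P\subseteq\FF^n$ on which it is bounded from below.
\item The function $f$ has a rational minimizer on every $\QQ$-segment.
\item One of the following holds.
\begin{enumerate}
\item[(a)] The function $f$ is quasiconcave on every cell of a finite arrangement of rational hyperplanes in $\RR^n$.
\item[(b)] We have $f=g\circ p$ with $g\in\QQ[t]$, where $p$ is a rational quadratic or $p=\ell_1^a\ell_2^b$. Here $a,b$ are positive integers, and $\ell_1,\ell_2$ are rational affine functions with independent linear parts. Moreover, $p-t_0$ is a product of rational affine functions for every local minimizer $t_0$ of $g$ in the interior of $p(\RR^n)$.
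\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ follows by taking $\FF=\QQ$.

\textbf{Necessity ($2\Rightarrow3$):} By Proposition~\ref{prop:search}, $f$ has rational line search, and its valleys lie in rational hyperplanes. There are finitely many, because their equations divide all partial derivatives of $f$. If there is no tangential minimum, Lemma~\ref{lem:cells} gives (a). So assume there is one, with step function $\tau$.

Write $df=h\omega$, where $h\in\QQ[x]$ and the one-form $\omega$ has coprime coefficients in $\QQ[x]$. The polynomial $\omega_x(v)$ is linear in $v$ with coprime coefficients, hence irreducible. So $\omega_{x+tv}(v)$ is irreducible in $\RR[x,v,t]$. It has the root $t=\tau\in\RR(x,v)$, so its degree in $t$ is one. Let $d=\deg\omega$, and let a bar denote the homogeneous part of top degree. The coefficient of $t^d$ is $\bar\omega_v(v)$. It is non-zero, because Euler's identity gives $\bar h(v)\,\bar\omega_v(v)=(\deg f)\bar f(v)$. Hence $d=1$.

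\textbf{Case 1: $d\omega=0$.} Then $\omega=dp$ for a rational quadratic $p$. If a non-constant polynomial $k$ satisfies $dk\wedge dp=0$, then coprimality gives $dk=k_1\,dp$ for a polynomial $k_1$ of smaller degree, and $dk_1\wedge dp=0$. By induction on the degree, $k$ is a polynomial in $p$. Thus $f=g\circ p$, and $g$ is rational because $f$ and $p$ are.

\textbf{Case 2: $d\omega\ne0$.} The two-form $d\omega$ is constant, and $d(h\omega)=0$ gives $\omega\wedge d\omega=0$. Hence $d\omega=du\wedge dw$ for rational linear forms $u,w$, and $\omega=\omega_1\,du+\omega_2\,dw$. Then $f$ depends only on $u$ and $w$, and so do $\omega_1$ and $\omega_2$. The affine vector field $\xi=\omega_2\partial_u-\omega_1\partial_w$ annihilates $f$. It has coprime components, and its linear part has trace one.

If the linear part were singular, then $\xi=\kappa\,\partial_u+w\,\partial_w$ in suitable affine coordinates, with $\kappa\ne0$ by coprimality. Writing $f=\sum_jf_j(u)w^j$, we would get $\kappa f_j'+jf_j=0$ for all $j$, so $f$ would be constant. Hence $\xi$ has a unique zero, which is rational, and we move it to the origin.

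Let $\lambda_1,\lambda_2\ne0$ be the eigenvalues of the linear part. On polynomials without constant term, $\xi$ has the eigenvalues $i\lambda_1+j\lambda_2$ with $i,j\ge0$ and $i+j>0$. Since $\xi f=0$, we have $a\lambda_1+b\lambda_2=0$ for coprime positive integers $a,b$. Together with $\lambda_1+\lambda_2=1$, this shows that the eigenvalues are rational and distinct. Choose rational linear forms $\ell_i\ne0$ with $\xi\ell_i=\lambda_i\ell_i$. The kernel of $\xi$ is spanned by the powers of $p=\ell_1^a\ell_2^b$, so $f=g\circ p$ with $g\in\QQ[t]$.

It remains to check the last condition in (b). Let $t_0$ be a local minimizer of $g$ in the interior of $p(\RR^n)$. Every point with $p=t_0$ and $dp\ne0$ is a valley point of $f$. If such a point exists, then $p=t_0$ on a rational hyperplane.

In Case 1, the critical set of $p$ is empty or is an affine subspace of codimension at least two. Some segment from $\{p<t_0\}$ to $\{p>t_0\}$ avoids it, so such a point exists. Then $t_0\in\QQ$, and the quadratic $p-t_0$ splits over $\QQ$. In Case 2, such a point exists if $t_0\ne0$. But then both $\ell_1$ and $\ell_2$ would be constant on a hyperplane, which is impossible. So $t_0=0$, and again $p-t_0$ splits.

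\textbf{Sufficiency ($3\Rightarrow1$):} Let $\overline\FF$ be the real closure of $\FF$. The properties in condition 3 are first-order with rational parameters, so they hold over $\overline\FF$ by the Tarski--Seidenberg principle~\cite{BCR}. Every element of $\overline\FF$ is bounded above by an element of $\FF$.

\textbf{Case (a).} Cut $P$ by the arrangement and by the coordinate hyperplanes. By the Minkowski--Weyl theorem, which holds over every LOF, each non-empty piece is $\operatorname{conv}(V)+\operatorname{cone}(D)$ for finite sets $V,D\subseteq\FF^n$ with $0\in D$. Every point of the piece is a convex combination of points $v+td$ with $v\in V$, $d\in D$ and $t\ge0$. The polynomial $t\mapsto f(v+td)$ is bounded from below for $t\ge0$, so it is constant or has a positive leading coefficient. In both cases it is at least $f(v)$ for large $t$. By quasiconcavity, this holds for all $t\ge0$, and the minimum on the piece is attained in $V$.

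\textbf{Case (b).} We first show that each of $p$ and $-p$ attains its minimum on $P$ if it is bounded from below. For quadratics this is (T1). For $p=\ell_1^a\ell_2^b$, project $P$ to a polyhedron in $\FF^2$ by $(u,w)=(\ell_1,\ell_2)$, and cut the image into quadrants. Along each ray from the origin, $\pm u^aw^b$ is a constant times $t^{a+b}$. If the function is bounded from below, any point of a piece can thus be moved to a boundary line of the piece without increasing the value. On a line, the derivative $u^{a-1}w^{b-1}(au'w+buw')$ is zero or splits over $\FF$. The function is therefore monotone between finitely many points of $\FF$, and it attains its minimum on any closed interval, ray or line on which it is bounded from below.

Let $T$ be the convex hull of $p(P)$ in $\overline\FF$. By the previous paragraph, $T$ is a closed interval whose finite endpoints belong to $p(P)$. At an infinite end of $T$, the polynomial $g$ tends to $+\infty$, since $f$ is bounded from below on $P$. So $g$ attains its minimum on $T$ at some $t_0$. If $t_0$ is an endpoint, we are done. Otherwise $p-t_0$ is a product of rational affine functions and takes both signs on $P$. One factor then takes both signs, and so vanishes at a point of $P$. This point minimizes $f$. \done
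\end{proof}

\section{Results and Discussion}

Theorems~\ref{thm:main} and~\ref{thm:poly} locate the algebraic boundary of exact optimization proposed in~\cite{Plutenko}. It is not determined by the degree. The polynomials $x^2y$, $(x^2+y^2)^2$ and $(xyz)^2$ have the attainment property over every LOF, whereas $xyz$ and $(x^2+y^2-1)^2$ do not. QP is maximal in the following sense. If an exact analytic objective has a tangential minimum and does not reduce to two linear-fractional criteria, then it has the level sets of a quadratic function in suitable projective coordinates.

With two criteria there is much more freedom. Let $R(s,\beta)$ be any rational function with $R_s-RR_\beta\not\equiv0$. This expression is the Jacobian of the map $(s,\beta)\mapsto(u,w)=(R,\,sR+\beta)$. Where it is non-zero, the map carries the solutions of $d\beta/ds=-R(s,\beta)$ to curves of slope $s$. These are locally the level curves of an analytic function $\varphi$ without critical points that satisfies~\eqref{eq:planar}. By Theorem~\ref{thm:main}, $\varphi$ is exact. Two convex examples on the positive quadrant are
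\begin{align*}
\varphi&=-a\log u-b\log w, & R&=-\frac{a\beta}{(a+b)s} && (a,b>0),\\
\varphi&=-u^{1-1/k}-w^{1-1/k}, & R&=\frac{\beta}{(-s)^k-s} && (k=2,3,\dots).
\end{align*}
The first is the two-agent objective of~\cite{CDV}. For each fixed $k$, the second has its minimizer on a rational polygon at a vertex or at the point $\mu(L)$ of an edge line $L$. It therefore gives rational convex programs, with arbitrary linear constraints, whose objective is neither quadratic nor logarithmic. By Corollary~\ref{cor:loss}, the corresponding symmetric sums of three terms are not exact.

The same corollary applies to $\ell_p$-regression for every real $p>1$ other than $2$, to negative entropy, and to the logistic loss. In dimension at least three, no finite algorithm using field operations and comparisons can minimize these objectives on all segments. By Proposition~\ref{prop:search}, they also cannot always have rational minimizers of subexponential size.

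The results have three limitations. First, they concern objectives that are exact under arbitrary linear constraints. Programs such as the Eisenberg--Gale program with many agents owe their rationality to special constraints and are not classified here. Second, for non-analytic objectives, Corollaries~\ref{cor:formulas} and~\ref{cor:C2} describe the pieces but not the ways in which they can be joined. Third, for transcendental objectives tested only over $\QQ$, our proof needs the subexponential size bound.

\section{Conclusions}

We have classified the real-analytic objectives whose minimizers on polytopes stay in the field of the data. The property is equivalent to rationality of exact line search. It holds exactly for the objectives with flat valleys that are piecewise quasiconcave, of conic type, or of planar type. For objectives given by formulas, rational solutions of moderate size already force this structure. For rational polynomials, attainment on rational segments is equivalent to the Frank--Wolfe theorem over all linearly ordered fields, and the polynomials with this property form an explicit list.

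\end{document}
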